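# Consistent Rank Aggregation, and Young's Theorem with Pareto in Place of Neutrality

Claude

*Autonomous unpublished manuscript*

## Abstract

Young's theorem derives scoring rules from *consistency*: an alternative that wins in two electorates also wins in their union. The theorem assumes neutrality, which is not among the axioms of distributional rank aggregation. We show that Pareto-efficiency can take its place. A winner correspondence on the real distributions over rankings is consistent, continuous and Paretian if and only if it maximizes an expected score, where the score depends on the ballot and the alternative and obeys an explicit dominance condition. Without continuity, and also for finite electorates, we assume a *Pareto margin*: an alternative that loses a pairwise vote almost unanimously is not elected. Every consistent rule with such a margin is a lexicographic scoring rule outside finitely many hyperplanes, and exact Pareto alone does not suffice. As an application, we determine the threshold quota above which a consistent rule with a Pareto margin can always elect an alternative that beats every rival by that quota. For $n$ alternatives it is $1-(1+o(1))/\sqrt{2n}$, and we give its exact value. Triangular numbers are optimal scores, whereas Borda Count needs $1-1/n$.

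## 1. Introduction

We study which aggregation procedures are *consistent*, meaning that a winner in two separate electorates remains the winner when they vote together. Procedures that add up scores have this property. Whether they are the only ones has been asked in several fields.

In Social Welfare Theory, Smith (1973) and Young (1975) showed that anonymous, neutral and consistent rules are positional scoring rules, possibly with further scores to break ties. Myerson (1995) extended this to abstract ballots, and Lederer (2024) to a class containing Kemeny's rule. These results assume neutrality, the symmetric treatment of alternatives. Without it, Pivato (2013) showed that consistency is equivalent to being a *balance rule*, which compares each pair of alternatives by a separate additive test. To combine those tests into one score per alternative, he again assumes a form of neutrality.

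In Decision Theory, Gilboa & Schmeidler (2003) obtained additive scores without symmetry. They start from a transitive ranking of all alternatives, and impose consistency on every pairwise comparison, along with continuity and diversity axioms. Consistency of the winner alone supplies no such ranking.

In Machine Learning and Geometry, the question is which convex partitions of a simplex arise by maximizing linear functions. These are the elicitable finite properties (Lambert & Shoham, 2009). Convexity is not sufficient. The classical positive results assume that the cells form a simple complex (Davis, 1959; Aurenhammer, 1987), which the winning regions of a voting rule need not do.

Prasad, Pareek & Ravikumar (2015) introduced *distributional rank aggregation* and relaxed the classical axioms by a margin $\epsilon$. They asked which procedures satisfy the resulting axioms, and answered for positional scoring rules, leaving the structure imposed by consistency open. Their axioms do not include neutrality, so Young's theorem does not apply.

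Our first contribution is a representation theorem that needs no symmetry among alternatives. Every consistent rule with a Pareto margin elects a maximizer of a nontrivial expected score, and is a lexicographic scoring rule outside finitely many hyperplanes (Theorem 1). Pareto together with relaxed IIA, for any $\epsilon<1/2$, implies such a margin. For continuous correspondences on real distributions, exact Pareto suffices and we obtain a characterization (Theorem 2). The main idea is to apply the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma to the rankings of a Condorcet cycle. This produces the ties that earlier proofs obtain from symmetry.

Our second contribution justifies the restriction to positional rules. If a consistent rule with a Pareto margin is guaranteed to elect a prescribed alternative on a symmetric family of open sets of distributions, then so is some positional rule (Theorem 4).

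Our third contribution is the exact threshold for the relaxed Condorcet criterion among all consistent rules with a Pareto margin (Theorem 5). The exact criterion is incompatible with consistency (Young & Levenglick, 1978). Borda Count respects supermajorities above $1-1/n$ (Baharad & Nitzan, 2003; Prasad et al., 2015), but it is not optimal for this purpose. The dissent that can be tolerated is of order $1/\sqrt n$.

The representation theorems concern the top position, since that is all consistency constrains. Proofs are in Appendix A.

## 2. Problem Setup

Let $\mathcal X=\{1,\dots,n\}$ with $n\ge3$. A ranking $\sigma\in S_n$ puts $x$ in position $\sigma(x)$, with position 1 best. Let $\Delta$ be the simplex of distributions on $S_n$, and let $P_{x<y}$ be the probability under $P$ that $x$ is above $y$. The domain $\mathcal P$ is either $\Delta$ or its set of rational points, which represent finite electorates. Our results hold for both domains unless stated otherwise.

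**Definition 1.** A *winner function* is a map $f:\mathcal P\to\mathcal X$. A *winner correspondence* $F$ assigns a nonempty subset of $\mathcal X$ to each $P\in\mathcal P$. An aggregation function $\sigma^*:\mathcal P\to S_n$ has the winner function that selects its top alternative.

**Definition 2.** A *score function* is a family $u=(u_x)_{x\in\mathcal X}$ of maps $u_x:S_n\to\mathbb R$. We identify $u_x$ with the linear form $u_x(P)=\sum_\sigma P(\sigma)u_x(\sigma)$. The family is *nontrivial* if the $u_x$ are not all equal. It is *positional* if $u_x(\sigma)=h(\sigma(x))$ for some $h:[n]\to\mathbb R$.

## 3. Axiomatic Analysis

We use the following axioms of Prasad et al. (2015), with $0<\epsilon<1/2$.

- **Consistency:** $f(P)=f(Q)=x$ implies $f(\frac{P+Q}2)=x$.
- **Pareto-efficiency:** $\sigma^*_P$ places $x$ above $y$ whenever $P_{x<y}=1$.
- **Monotonicity:** raising $x$ in some ballots, while raising no other alternative, does not lower $x$ in $\sigma_P^*$.
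- **$\epsilon$-IIA:** when $|P_{x<y}-\frac12|\ge\epsilon$, the order of $x$ and $y$ in $\sigma^*_P$ depends only on $P_{x<y}$.
- **$\epsilon$-Strong Condorcet:** $\sigma^*_P$ places $x$ above $y$ whenever $P_{x<y}\ge\frac12+\epsilon$.
- **$\epsilon$-Condorcet:** $f(P)=x$ whenever $P_{x<y}\ge\frac12+\epsilon$ for all $y\ne x$.

A correspondence is *consistent*, in Young's sense, if $F(\frac{P+Q}2)=F(P)\cap F(Q)$ whenever this intersection is nonempty.

### 3.1. From Relaxed Axioms to a Pareto Margin

**Definition 3.** A winner function or correspondence has a *Pareto margin* if, for some $\delta>0$, it never selects $y$ when $P_{x<y}\ge1-\delta$ for some $x\neq y$.

The number $\delta$ may be arbitrarily small and may depend on the rule. Plurality has a margin, as does every positional rule with strictly decreasing scores. The relaxed axioms also imply one.

**Proposition 1.** *Pareto-efficiency and $\epsilon$-IIA imply $\epsilon$-Strong Condorcet, and hence a Pareto margin. The two axioms can be satisfied together if and only if $\epsilon>\frac12-\frac1n$.*

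The proof combines Arrow's field expansion argument with the familiar bound on acyclic supermajorities (Greenberg, 1979). It shows that Borda Count is optimal for $\epsilon$-IIA among all Paretian aggregation functions.

### 3.2. A Representation Theorem without Neutrality

**Theorem 1.** *Let $f$ be a consistent winner function with a Pareto margin. There are score functions $u^1,\dots,u^m$, with $m\le n-1$ and $u^1$ nontrivial, such that:*

1. *For every $P\in\mathcal P$, the winner $f(P)$ maximizes $u^1_x(P)$ over $x\in\mathcal X$.*
2. *For every $P\in\mathcal P$ outside a union of at most $\binom n2$ hyperplanes, the vectors $(u^1_x(P),\dots,u^m_x(P))$ are distinct, and $f(P)$ has the lexicographically largest one.*

Conversely, maximizing such vectors lexicographically, with a fixed order for remaining ties, is always consistent. By Proposition 1, the theorem applies to every aggregation function satisfying consistency, Pareto and $\epsilon$-IIA for some $\epsilon<1/2$. It also applies in Young's original model.

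**Corollary 1.** *Let $F$ be an anonymous and consistent correspondence on finite electorates of arbitrary size, with a Pareto margin. There are score functions as in Theorem 1 such that every member of $F(P)$ maximizes $u^1_x(P)$. Outside the hyperplanes, $F(P)$ consists of the lexicographic maximizer alone.*

### 3.3. An Exact Characterization under Continuity

A correspondence on $\Delta$ is *continuous* if each set $\{P:x\in F(P)\}$ is closed. It is *Paretian* if $y\notin F(P)$ whenever $P_{x<y}=1$ for some $x\ne y$.

**Theorem 2.** *A correspondence $F$ on $\Delta$ is consistent, continuous and Paretian if and only if*
$$F(P)=\operatorname*{argmax}_{x\in\mathcal X}\ \mathbb E_{\sigma\sim P}[u_x(\sigma)]\qquad\text{for all }P\in\Delta,$$
*for a score function $u$ with the following property. For all $x\ne y$ there is a probability vector $p$ on $\mathcal X$ with*
$$\sum_z p_z\,u_z(\sigma)>u_y(\sigma)\qquad\text{whenever }\sigma(x)<\sigma(y).\tag{1}$$
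*The function $u$ is unique up to a positive factor and the addition of the same function of $\sigma$ to every $u_x$.*

If $F$ is also neutral, averaging $u$ over relabelings of the alternatives makes it positional. This recovers Young's conclusion for these rules.

### 3.4. Arbitrary Ballots

The proof of Theorem 1 uses rankings only once, to verify the following condition.

**Theorem 3.** *Let $V$ be a finite set of ballots, and let $f$ be a consistent winner function on the real or rational distributions over $V$. Suppose there are distributions $(v_x)_{x\in\mathcal X}$ such that, for every $y$,*
$$\operatorname{conv}\{v_x:x\ne y\}\ \cap\ \overline{f^{-1}(y)}=\emptyset.\tag{2}$$
*Then the conclusions of Theorem 1 hold, with scores defined on $V$.*

For approval ballots, let $v_x$ be unanimous approval of $x$ alone. Then (2) holds if, for some $\delta>0$, an alternative approved by at most a share $\delta$ never wins when another is approved by at least $1/n$. A ballot may also record one of finitely many voter classes, so anonymity is needed only within classes.

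## 4. Positional Scoring Losses

Prasad et al. (2015) restricted their analysis to positional scoring losses, whose minimizers sort the alternatives by $\mathbb E\,h(\sigma(x))$. We now show when this restriction loses nothing.

### 4.1. Reduction to Positional Scoring Rules

A *guarantee* is a family $(G_x)_{x\in\mathcal X}$ of relatively open subsets of $\Delta$ such that every relabeling $\pi$ of the alternatives maps $G_x$ onto $G_{\pi(x)}$. A winner function *meets* it if $f=x$ on $G_x\cap\mathcal P$ for every $x$. The relaxed Majority and Condorcet conditions, written with strict inequalities, are guarantees. So is any union of guarantees.

**Theorem 4.** *Suppose a consistent winner function with a Pareto margin meets a guarantee $(G_x)$. Then there is a positional score function under which, for every $x$ and every $P\in G_x$, the alternative $x$ has the strictly highest expected score.*

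### 4.2. A Sharp Possibility Theorem with Relaxed Axioms

Let $k$ be the integer with $\binom k2\le n-1<\binom{k+1}2$, and put
$$\delta_n=\frac{2k}{k(k+1)+2(n-1)}=\frac{1+o(1)}{\sqrt{2n}}.$$
The *triangular count* has scores $h(i)=T_{k+1-i}$, where $T_r=r(r+1)/2$ for $r\ge0$ and $T_r=0$ for $r<0$.

**Theorem 5.**

1. *If $\epsilon<\frac12-\delta_n$, no consistent winner function with a Pareto margin satisfies $\epsilon$-Condorcet.*
2. *If $\epsilon>\frac12-\delta_n$, the triangular count satisfies $\epsilon$-Condorcet. A small perturbation of it, with ties broken in a fixed order, also satisfies consistency, Pareto-efficiency, monotonicity, and $\epsilon'$-IIA for some $\epsilon'<1/2$.*

| $n$ | Triangular scores | Borda threshold $1-1/n$ | Optimal threshold $1-\delta_n$ |
|---|---|---|---|
| 3 | $3,1,0$ | $2/3$ | $3/5$ |
| 4 | $6,3,1,0$ | $3/4$ | $2/3$ |
| 5 | $6,3,1,0,0$ | $4/5$ | $7/10$ |
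| 10 | $10,6,3,1,0,\dots$ | $9/10$ | $15/19$ |
| 100 | $105,91,78,\dots$ | $99/100$ | $95/102$ |

*Table 1. An alternative whose support against every rival exceeds the threshold is elected.*

This criterion differs from the $q$-majority notion of Courtin et al. (2015), which concerns alternatives that no supermajority defeats. We do not settle the boundary value $\epsilon=\frac12-\delta_n$, or whether part 1 holds without a Pareto margin.

## 5. Examples

Two examples show the limits of Theorem 1. Write $t_x$ for the probability that $x$ is ranked first.

**Several levels can be necessary.** Elect 1 if $t_1>1/2$. Otherwise elect the plurality winner among $2,\dots,n$, breaking ties by index. This rule is consistent. It has a Pareto margin because its winner has $t_x\ge\frac1{2(n-1)}$.

Suppose the winner always maximizes $u_x(P)$. The region of 1 meets those of 2 and 3 along the same hyperplane $t_1=1/2$, so $u_2-u_3$ is a multiple of $t_1-1/2$. It also vanishes where the regions of 2 and 3 meet, along $t_2=t_3$. Hence $u_2=u_3$, and a second level is needed to distinguish these alternatives.

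**Exact Pareto is not enough.** We adapt the familiar pinwheel subdivision. Let $n=4$ and put $g_i=t_i-t_{i+1}+t_4$ for $i\in\{1,2,3\}$, with $i\pm1$ taken cyclically in this set. Elect 4 if all $g_i>0$, and elect $i$ if $g_{i-1}\le0<g_i$. In the only remaining case all $g_i\le0$, which forces $t_4=0$ and $g_1=g_2=g_3=0$. Then elect 1.

Each winning region is convex, so the rule is consistent. The winner always has a positive share of first places, so it is never Pareto dominated. An alternative with $t_x>1/2$ always wins.

Suppose the winner always maximizes $u_x(P)$. The region of $i+1$ shares open pieces of the hyperplane $g_i=0$ with the regions of both 4 and $i$. Therefore $u_4-u_{i+1}=a_ig_i$ and $u_i-u_{i+1}=a_i'g_i$ for some numbers $a_i,a_i'$. This gives $a_i'g_i=a_ig_i-a_{i-1}g_{i-1}$. The $g_i$ are linearly independent, so every $a_i$ is zero and $u$ is trivial.

## References

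Aurenhammer, F. A criterion for the affine equivalence of cell complexes in $R^d$ and convex polyhedra in $R^{d+1}$. *Discrete & Computational Geometry*, 2, 1987.

Baharad, E. and Nitzan, S. The Borda rule, Condorcet consistency and Condorcet stability. *Economic Theory*, 22, 2003.

Brandt, F., Dong, C., and Peters, D. Condorcet-consistent choice among three candidates. *Games and Economic Behavior*, 153, 2025.

Courtin, S., Martin, M., and Moyouwou, I. The $q$-majority efficiency of positional rules. *Theory and Decision*, 79, 2015.

Davis, C. The set of non-linearity of a convex piecewise-linear function. *Scripta Mathematica*, 24, 1959.

Gilboa, I. and Schmeidler, D. Inductive inference: An axiomatic approach. *Econometrica*, 71(1), 2003.

Greenberg, J. Consistent majority rules over compact sets of alternatives. *Econometrica*, 47(3), 1979.

Knaster, B., Kuratowski, C., and Mazurkiewicz, S. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fundamenta Mathematicae*, 14, 1929.

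Lambert, N. and Shoham, Y. Eliciting truthful answers to multiple-choice questions. In *ACM Conference on Electronic Commerce*, 2009.

Lederer, P. Bivariate scoring rules: Unifying the characterizations of positional scoring rules and Kemeny's rule. *Journal of Economic Theory*, 218, 2024.

Myerson, R. B. Axiomatic derivation of scoring rules without the ordering assumption. *Social Choice and Welfare*, 12(1), 1995.

Pivato, M. Variable-population voting rules. *Journal of Mathematical Economics*, 49(3), 2013.

Prasad, A., Pareek, H., and Ravikumar, P. Distributional rank aggregation, and an axiomatic analysis. In *ICML*, 2015.

Smith, J. H. Aggregation of preferences with variable electorate. *Econometrica*, 41(6), 1973.

Young, H. P. Social choice scoring functions. *SIAM Journal on Applied Mathematics*, 28(4), 1975.

Young, H. P. and Levenglick, A. A consistent extension of Condorcet's election principle. *SIAM Journal on Applied Mathematics*, 35(2), 1978.

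## Appendix A. Proofs

### A.1. Proof of Proposition 1

Suppose $y$ is placed above $x$ at some $P$ with $P_{y<x}=\eta\le\frac12-\epsilon$. Call an ordered pair $(a,b)$ *winning* if $a$ is placed above $b$ whenever $P_{a<b}=\eta$. By $\epsilon$-IIA, one such distribution suffices to make a pair winning. In particular $(y,x)$ is winning.

In the rankings below, unlisted alternatives come last in a fixed order. Let $(a,b)$ be winning and let $c$ be a third alternative.

- With mass $\eta$ on $abc$ and $1-\eta$ on $bca$, the output has $a$ above $b$, and $b$ above $c$ by Pareto. So $(a,c)$ is winning.
- With mass $\eta$ on $cab$ and $1-\eta$ on $bca$, the output has $c$ above $a$ by Pareto, and $a$ above $b$. So $(c,b)$ is winning.

For a third alternative $z$, it follows that $(y,z)$ and then $(x,z)$ are winning. Now put mass $\eta$ on $zyx$, mass $\eta$ on $xzy$, and mass $1-2\eta$ on $zxy$. The output must have $y$ above $x$, $x$ above $z$, and, by Pareto, $z$ above $y$. This contradiction proves $\epsilon$-Strong Condorcet.

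The uniform distribution on the $n$ cyclic shifts of a ranking has a cycle of majorities of size $1-1/n$. Hence $\epsilon>\frac12-\frac1n$ is necessary. Conversely, the Borda score of $x$ minus that of $y$ is at least $1-nP_{y<x}$. So for such $\epsilon$, Borda Count satisfies $\epsilon$-Strong Condorcet, which implies both axioms. ∎

### A.2. Proofs of Theorems 1 and 3

First we check that a Pareto margin implies (2). Let $v_x$ be the point mass on the ranking $x,x+1,\dots,x-1$, with indices modulo $n$. Every distribution in $\operatorname{conv}\{v_x:x\ne y\}$ ranks $y-1$ above $y$ with probability 1. On the closure of $f^{-1}(y)$, this probability is at most $1-\delta$. It therefore suffices to prove Theorem 3.

In this subsection $\Delta$ is the simplex on $V$, and interiors are taken in its affine hull. Put $K_x=\overline{f^{-1}(x)}$. These closed sets cover $\Delta$, because $\mathcal P$ is dense. The two sets in (2) are compact, so (2) survives a small movement of the $v_x$. We may thus assume that every $v_x$ lies in the interior of $\Delta$.

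The first lemma is Young's separation argument, adapted to midpoint consistency.

**Lemma 1.** *There are linear forms $b_{xy}=-b_{yx}$ on $\mathbb R^V$, for $x\neq y$, such that $b_{xy}(v_x)>0$ and*
$$K_x=\{P\in\Delta: b_{xy}(P)\ge0\text{ for all }y\ne x\}.\tag{3}$$

*Proof.* Each $K_x$ is closed and contains the midpoint of any two of its points, so it is convex. By (2), some open ball $B_x\subset\Delta$ around $v_x$ misses every other $K_y$. Thus $B_x\subset K_x$, and $f=x$ on $B_x\cap\mathcal P$.

We claim that $f(P)=x$ for every $P\in\mathcal P\cap\operatorname{int}K_x$. Choose $t=2^{-j}$ so small that $R=(P-tv_x)/(1-t)$ lies in $K_x$. Choose $Q\in f^{-1}(x)$ so close to $R$ that $Q'=(P-(1-t)Q)/t$ lies in $B_x$. Then $Q'\in\mathcal P$ and $f(Q')=x$. Starting from $Q'$ and averaging with $Q$ a total of $j$ times gives $P$. Consistency proves the claim.

The $K_x$ therefore have nonempty, pairwise disjoint interiors. Separate $K_x$ from $K_y$ by a nonconstant affine function that is nonnegative on $K_x$ and nonpositive on $K_y$. Extend it to a linear form $b_{xy}$, and put $b_{yx}=-b_{xy}$. Since $v_x$ is interior to $K_x$, we have $b_{xy}(v_x)>0$.

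One inclusion in (3) is immediate. For the other, let $P$ satisfy the inequalities. For $0<t\le1$, the point $(1-t)P+tv_x$ satisfies them strictly. It lies in no other $K_y$, and so lies in $K_x$. Let $t\to0$. ∎

We use the KKM lemma (Knaster et al., 1929) in the following form. Let a simplex have vertices indexed by $S$, and let $(C_x)_{x\in S}$ be closed subsets of it. If the face spanned by each nonempty $T\subseteq S$ is covered by the $C_x$ with $x\in T$, then all the $C_x$ have a common point.

**Lemma 2.** *For every nonempty $S\subseteq\mathcal X$ there is an interior point $c_S$ of $\Delta$ that belongs to $K_x$ exactly when $x\in S$. In particular, $b_{xy}(c_S)=0$ for distinct $x,y\in S$, and a neighborhood of $c_S$ is covered by the $K_x$ with $x\in S$.*

*Proof.* By (2), $\operatorname{conv}\{v_x:x\in T\}$ misses $K_y$ for every $y\notin T$. It is therefore covered by the $K_x$ with $x\in T$. Apply the KKM lemma to the preimages of the $K_x$ under the affine map sending vertex $x$ to $v_x$. The image $c_S$ of a common point lies in $\operatorname{conv}\{v_x:x\in S\}$ and has the required properties. ∎

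**Lemma 3.**

- *(a) For distinct $x,y,z$ there are $\alpha,\beta,\gamma\ge0$, not all zero, with $\alpha b_{zx}+\beta b_{xy}=\gamma b_{zy}$.*
- *(b) If $S\ne\emptyset$ and $z\notin S$, then some $b_{zx}$ with $x\in S$ lies outside the span of the forms $b_{xy}$ with $x,y\in S$.*

*Proof.* (a) Suppose $b_{zx}$, $b_{xy}$ and $b_{yz}$ are all positive at some $w\in\mathbb R^V$. All three vanish at $c=c_{\{x,y,z\}}$. After subtracting a multiple of $c$, we may assume that the coordinates of $w$ sum to zero. For small $t>0$, the point $c+tw$ lies in $\Delta$ but in none of $K_x,K_y,K_z$. This contradicts Lemma 2.

Gordan's theorem states that if finitely many linear forms are never simultaneously positive, then a nontrivial nonnegative combination of them is zero. This gives (a).

(b) Otherwise $b_{zx}(c_S)=0$ for every $x\in S$. For $t>0$, all these forms are then positive at $(1-t)c_S+tv_z$. This point lies in no $K_x$ with $x\in S$, which contradicts Lemma 2 for small $t$. ∎

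Part (a) says that the pairwise comparisons have no strict three-cycles, even among alternatives that do not win. The next lemma turns them into scores. Its first case resembles the rescaling argument of Gilboa & Schmeidler (2003). Its second case handles proportional forms, which their diversity axiom excludes.

**Lemma 4.** *For every $S\subseteq\mathcal X$ with $|S|\ge2$, there are linear forms $(u_x)_{x\in S}$, not all equal, such that $u_x-u_y$ is a nonnegative multiple of $b_{xy}$ for all distinct $x,y\in S$.*

*Proof.* We use induction on $|S|$. For $S=\{x,y\}$, take $u_x=b_{xy}$ and $u_y=0$. For larger $S$, fix $z\in S$ and put $R=S\setminus\{z\}$. Let $U$ be the span of the forms $b_{xy}$ with $x,y\in R$, and let
$$N=\{x\in R:b_{zx}\notin U\}.$$
By Lemma 3(b), $N$ is nonempty.

*Case 1: $N=R$.* For distinct $x,y\in R$, Lemma 3(a) gives $\alpha b_{zx}\equiv\gamma b_{zy}\pmod U$. If one of $\alpha,\gamma$ were zero, both would be. Then $\beta b_{xy}=0$ with $\beta>0$, which is impossible. So both are positive.

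We can therefore choose numbers $\mu_x>0$ such that the forms $\mu_xb_{zx}$, for $x\in R$, are all congruent modulo $U$. Since they are nonzero modulo $U$, the relation for $x,y$ has $\alpha/\gamma=\mu_x/\mu_y$. Multiplying that relation by $\mu_y/\gamma$ gives
$$\mu_yb_{zy}-\mu_xb_{zx}=(\mu_y\beta/\gamma)\,b_{xy}.$$
Take $u_z=0$ and $u_x=-\mu_xb_{zx}$ for $x\in R$.

*Case 2: $N\ne R$.* Let $x\in N$ and $y\in R\setminus N$. Reducing the relation in Lemma 3(a) modulo $U$ gives $\alpha=0$. Hence $\beta b_{xy}=\gamma b_{zy}$, where $\beta,\gamma>0$ because both forms are nonzero. Thus $b_{xy}$ is a positive multiple of $b_{zy}$.

The set $S\setminus N$ contains $z$ and at least one other alternative, and is smaller than $S$. Apply the induction hypothesis to it, and put $u_x=u_z$ for every $x\in N$. Differences within $N\cup\{z\}$ are zero. For $x\in N$ and $y\in R\setminus N$, the difference $u_x-u_y=u_z-u_y$ is a nonnegative multiple of $b_{zy}$, and hence of $b_{xy}$. ∎

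*Proof of Theorem 3.* Let $u^1$ be given by Lemma 4 with $S=\mathcal X$. If $f(P)=x$, then $b_{xy}(P)\ge0$ for all $y\neq x$. This proves the first conclusion.

Given $u^1,\dots,u^l$, group together the alternatives whose forms agree at all these levels. Define $u^{l+1}$ by applying Lemma 4 within each group of size at least two, and set it to zero on singleton groups. Each level increases the number of groups, so all groups are singletons after $m\le n-1$ levels.

For $x\ne y$, consider the first level at which their forms differ. At that level the difference is a positive multiple of $b_{xy}$. Outside the hyperplanes $b_{xy}=0$, the score vectors are therefore distinct, and their lexicographic order is given by the signs of the $b_{xy}$. By (3), $f(P)$ comes first. ∎

### A.3. Proofs of Corollary 1 and Theorem 2

Let $F$ be a consistent correspondence on $\mathcal P$ with a Pareto margin. Then $f=\min F$ is a consistent winner function with a Pareto margin. Define $K_x$, $v_x$, $b_{xy}$ and $u=u^1$ from $f$ as above. We claim that
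$$x\in F(P)\ \Longrightarrow\ P\in K_x.\tag{4}$$
Let $Q$ be a point mass on a ranking with $x$ first, so that $F(Q)=\{x\}$. By induction, consistency gives $F((1-2^{-j})P+2^{-j}Q)=\{x\}$ for every $j\ge1$. Letting $j\to\infty$ proves (4).

*Proof of Corollary 1.* Anonymity and consistency make $F$ invariant under replication of the electorate. So $F$ is a function of the rational distribution of ballots. Any two such distributions can be realized by disjoint electorates of equal size, and their union realizes the midpoint. The corollary now follows from (3), (4) and the proof of Theorem 3. ∎

*Proof of Theorem 2.* Every correspondence of the stated argmax form is consistent and continuous. It is Paretian exactly when, for all $x\ne y$, we have $\max_z(u_z-u_y)(P)>0$ for every $P$ with $P_{x<y}=1$. By the minimax theorem, this is equivalent to (1). It remains to prove existence and uniqueness of the argmax representation.

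*Existence.* Let $F$ be consistent, continuous and Paretian. On the compact set $\{P:y\in F(P)\}$, each $P_{x<y}$ has a maximum below 1. Hence $F$ has a Pareto margin. By (4) and continuity,
$$\{P:x\in F(P)\}=K_x.$$
In view of (3), it suffices to show that $u_x\ne u_y$ for all $x\ne y$.

Suppose $u_x=u_y$, and choose $z$ with $u_z\ne u_x$. The form $g=u_z-u_x$ is a positive multiple of both $b_{zx}$ and $b_{zy}$. By Lemma 3(b), it is linearly independent of $b_{xy}$. Choose $w$ with $g(w)=0$ and $b_{xy}(w)>0$. After subtracting a multiple of $c=c_{\{x,y,z\}}$, we may assume that its coordinates sum to zero.

For small $t>0$, the points $P^\pm=c\pm tw$ lie in an open neighborhood of $c$ covered by $K_x,K_y,K_z$. Moving either point slightly toward $v_z$ makes $b_{zx}$ and $b_{zy}$ positive, and so puts it in $K_z$. Since $K_z$ is closed, $z\in F(P^+)\cap F(P^-)$. Consistency gives
$$F(c)=F(P^+)\cap F(P^-).$$
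The left side contains $y$. The right side does not, because $b_{xy}(P^+)>0$. This is a contradiction.

*Uniqueness.* Suppose $u'$ also represents $F$. Near $c_{\{x,y\}}$, the sets $K_x$ and $K_y$ are the two sides of the hyperplane $b_{xy}=0$. The form $u'_x-u'_y$ vanishes on their common boundary and is positive at $v_x$. Hence $u'_x-u'_y=\nu_{xy}(u_x-u_y)$ for some $\nu_{xy}>0$.

For distinct $x,y,z$, Lemma 3(b) shows that $u_x-u_y$ and $u_y-u_z$ are linearly independent. Adding the identities for these two pairs therefore gives $\nu_{xy}=\nu_{yz}=\nu_{xz}$. All the factors are equal, as required. ∎

### A.4. Proof of Theorem 4

Let $u=u^1$ be the score function constructed above. Since $G_x$ is open, $G_x\subseteq K_x$. Thus $u_x-u_y\ge0$ on $G_x$ for all $x,y$.

Choose $x_0,y_0$ with $u_{x_0}\ne u_{y_0}$. Their difference is a positive multiple of $b_{x_0y_0}$, so it is negative at $v_{y_0}$. If it vanished at a point of $G_{x_0}$, a small step toward $v_{y_0}$ would make it negative within $G_{x_0}$. It is therefore strictly positive on $G_{x_0}$.

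For a relabeling $\pi$, let $\pi\sigma$ be the ranking that puts each $\pi(x)$ in position $\sigma(x)$, and define $\pi P$ accordingly. Set
$$\bar u_x(\sigma)=\sum_\pi u_{\pi(x)}(\pi\sigma).$$
The pairs $(x,\sigma)$ with a given value of $\sigma(x)$ form a single orbit, so $\bar u$ is positional. For $P\in G_x$ and $y\ne x$,
$$\bar u_x(P)-\bar u_y(P)=\sum_\pi\big(u_{\pi(x)}-u_{\pi(y)}\big)(\pi P).$$
Every term is nonnegative, because $\pi P\in G_{\pi(x)}$. The terms with $\pi(x)=x_0$ and $\pi(y)=y_0$ are positive. ∎

### A.5. Proof of Theorem 5

Put $\delta=\frac12-\epsilon$. Note that $2\le k\le n-1$ and $1/\delta_n=(T_k+n-1)/k$.

*Part 1.* Let $\delta>\delta_n$. A rule satisfying $\epsilon$-Condorcet meets the guarantee
$$G_x=\{P:P_{z<x}<\delta\text{ for all }z\ne x\}.$$
By Theorem 4, it suffices to find $P\in G_x$ at which $x$ ties with another alternative $y$ under every positional score function.

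For $2\le r\le n$, define a measure $M_r$ on rankings. Give unit mass to each of the position pairs
$$(\sigma(x),\sigma(y))=(1,2),\,(2,3),\,\dots,\,(r-1,r),\,(r,1),$$
and spread it uniformly over the arrangements of the other alternatives. The total mass is $r$. Both $x$ and $y$ occupy each of the positions $1,\dots,r$ with unit mass, so they tie under every positional score function.

The alternative $y$ is above $x$ on mass 1. Summed over the $r$ position pairs, the number of other alternatives above $x$ is
$$\sum_{i=1}^{r-1}(i-1)+(r-2)=\binom r2-1.$$
By symmetry, each of them is above $x$ on mass $\big(\binom r2-1\big)/(n-2)$.

Let $\theta=\big(n-1-\binom k2\big)/k\in[0,1)$, and put $M=(1-\theta)M_k+\theta M_{k+1}$. Since
$$(1-\theta)\binom k2+\theta\binom{k+1}2=n-1,$$
every rival is above $x$ on mass exactly 1 under $M$. The total mass is $k+\theta=1/\delta_n$. Thus $P=\delta_nM$ belongs to $G_x$ and has the required tie.

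For $n=3$, this is the five-voter profile that Brandt et al. (2025) credit to Grundbacher as a counterexample for all scoring rules.

*Part 2.* Let $\delta<\delta_n$, and let $h$ be the triangular scores. For distinct positions $i,j$,
$$h(i)-h(j)\ \ge\ k-(i-1)-T_k\,\mathbf 1[j<i].\tag{5}$$
If $j>i$, the left side is at least $h(i)-h(i+1)=\max(k+1-i,0)$. If $j<i$, use $h(i)\ge k+1-i$ and $h(j)\le T_k$.

Suppose $P_{z<x}\le\delta$ for all $z\ne x$. Then $\mathbb E[\sigma(x)-1]=\sum_{z\ne x}P_{z<x}\le(n-1)\delta$. Taking expectations in (5), for every $y\ne x$ we obtain
$$\mathbb E\big[h(\sigma(x))-h(\sigma(y))\big]\ \ge\ k-(n-1+T_k)\delta\ =\ k(1-\delta/\delta_n)\ >\ 0.$$
Hence $x$ is the unique winner.

Finally, replace $h(i)$ by $h(i)-\eta i$, where $0<\eta<k(1-\delta/\delta_n)/n$. Score differences change by less than $\eta n$, so $x$ remains the unique winner. The new scores are strictly decreasing. Sorting by them, with ties broken in a fixed order, satisfies Pareto-efficiency, monotonicity and consistency.

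Their gaps are at least $\eta$ and their range is at most $T_k+\eta n$. Choose $\delta'\in(0,\frac12)$ with $\delta'(T_k+\eta n)<(1-\delta')\eta$. Then $x$ outscores $y$ whenever $P_{y<x}\le\delta'$. This gives $\epsilon'$-Strong Condorcet, and hence $\epsilon'$-IIA, for $\epsilon'=\frac12-\delta'$. ∎
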